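\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cn}{cn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eK}{\mathsf{K}}
\newcommand{\eE}{\mathsf{E}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\dw}{\frac{d\omega}{2\pi}}

\begin{document}
\title{Timely Trajectory Reconstruction with a Finite Linear Buffer: Sharp Memory Exponents for a Wiener Source over a Gaussian Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A remote monitor often uses the same updates to follow a source in real time and to rebuild its trajectory afterwards. We determine how much transmitter memory these two tasks require when a Wiener process is sent over a Gaussian feedback link of capacity $R$. We first show that, with unlimited memory, the least value of $(1-w)\times(\text{real-time error})+w\times(\text{reconstruction error})$ is $2\eE^2/(\pi^2R)$, where $\eE$ is the complete elliptic integral of the second kind with modulus $\sqrt w$. Our main result gives the loss when the buffer holds $B$ real numbers and is updated linearly, by any time-varying, randomized or feedback-adaptive rule. For $0<w<1$, the least loss is $q^{2B}$ up to a factor $O(B)$, where $q$ is the elliptic nome. For reconstruction alone ($w=1$), the decay is no longer exponential, and the least loss is $\exp(-(\pi\sqrt6+o(1))\sqrt B)$. We construct policies that attain both exponents. The unlimited-memory formula also bounds every dropping, scheduling and coding policy on an exponential-server queue with packets of a fixed length of at least two bits, and it is tight there in the limit of many sources.
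\end{abstract}

\section{Introduction}

Many tracking systems need both the present state of an object and a record of its past. The first need is usually measured by the Age of Information (AoI), and the second by the error of an offline reconstruction. The two make different demands on the transmitter's buffer. The present state of a Markov source makes older data useless for tracking, but older data remain useful for reconstruction.

Kang, Tripathi and Brinton~\cite{ktb} studied this tension for a Wiener process whose samples wait in a finite buffer. They analyzed the Keep-Old and Keep-Fresh dropping policies and proposed a rule that gives up some freshness for a better reconstruction. Their comparison raises two questions. What is the best trade-off that any policy can achieve? And how large must the buffer be to come close to it?

In this paper, we answer these questions in a model with a link of finite capacity, in which the buffer may hold linear combinations of past observations as well as individual samples. Finite capacity is needed for the first question to make sense, since a coded packet with infinite precision could describe the whole past. Linearity plays the same role for the second, since nonlinear updates could pack any amount of data into one stored number.

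\subsection{Related Works}

Packet management for AoI was analyzed in~\cite{costa}. For a Wiener source and sampling that ignores the source values, the real-time mean squared error equals the average AoI~\cite{sun}. The work~\cite{ktb}, which is closest to ours in its aims, adds reconstruction error and a finite buffer. It evaluates particular policies with infinite-precision packets.

The two ends of our trade-off are classical. At $R$ nats per unit time, the least real-time error is $1/(2R)$, by the theory of causal coding~\cite{gp}, \cite[Ch.~16]{ls}. The least offline error is $2/(\pi^2R)$~\cite{berger}, and the effect of sampling on it is given in~\cite{kipnis}. Smaller errors are possible if timing information is free~\cite{gk}, whereas our rate includes timing. Sequential coding with frame delays is characterized in~\cite{ma}, and~\cite{do} treats causal Gaussian coding by convex optimization over filters. These works do not limit the encoder's memory. We know of no published sharp memory law for joint tracking and reconstruction.

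Several of our tools are borrowed. Our expression for the real-time error is a filtering formula of Yovits--Jackson type~\cite{snyders}. Measuring memory by the rank of past-to-future maps is standard for time-varying systems~\cite{dv}. Our filters use the rational functions of Zolotarev (see~\cite{bt}), Newman~\cite{newman} and Ganelius~\cite{ganelius}, and the polyphase structure of half-band filters~\cite{vaid}. Root-exponential decay of Hankel singular values goes back to Widom~\cite{widom}. Our packet scheme uses the channel simulation lemma of~\cite{li}; see~\cite{atay} for a general achievability result of this kind in causal coding.

\subsection{Contributions}

Our results concern Wiener sources, and $w$ denotes the weight given to reconstruction.
\begin{itemize}
\item We find the trade-off curve with an unlimited buffer in closed form (Theorem~\ref{thm:region}). It is exact on the Gaussian feedback link. On an exponential-server queue with $b$-bit packets, $b\ge2$, it is a lower bound that becomes exact as the number of sources grows.
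\item As our main result, we find the exact exponent with which linear policies on the Gaussian link approach this curve as the buffer grows (Theorem~\ref{thm:buffer}). For $0<w<1$, a loss of $\varepsilon$ requires asymptotically $\ln(1/\varepsilon)/(2\ln(1/q))$ stored numbers per source. Time variation, adaptation to feedback and sharing the buffer among sources do not improve this constant.
\item For the same policies and $w=1$, the requirement becomes asymptotically $\ln^2(1/\varepsilon)/(6\pi^2)$. A policy that sends filtered samples periodically attains it.
\end{itemize}

\section{System Model and Problem Formulation}

\subsection{System Model}

The source $W=(W_1,\dots,W_n)$ consists of $n\ge1$ independent standard Wiener processes on $[0,T]$. The transmitter observes it causally and may share independent randomness with the receiver. Let $\G_t$ be the receiver's information at time $t$. By causality, the increments of $W$ after $t$ are independent of $\G_t\vee\sigma(W(s):s\le t)$. A \emph{policy} is a sequence of such systems with $T\to\infty$. We consider two links.

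\emph{Gaussian link.} The receiver observes $dY=U\,dt+dV$, where $V$ is an independent standard Wiener process in $\mathbb R^n$. The transmitter sees $Y$ through feedback, and its input satisfies $\limsup\frac1{nT}\int_0^T\E\|U\|^2dt\le2R$.

\emph{Packet link.} Packets of $b\ge2$ bits pass through an exponential server of rate $n\mu$. The transmitter may sample, encode, drop, reorder and preempt in any causal way. The receiver sees delivery times and packet contents. We set $R=\mu b\ln2$.

On both links, the mutual information in nats satisfies
\begin{equation}\label{eq:rate}
\limsup_{T\to\infty}\frac{I(W;\G_T)}{nT}\le R .
\end{equation}
For the Gaussian link this follows from the identity~\cite{kzz}
\begin{equation}\label{eq:kzz}
2I(W;\G_T)=\int_0^T\E\|U(t)-\E[U(t)|\G_t]\|^2dt .
\end{equation}
For the packet link, see Appendix~\ref{app:packet}. We allow $n$ to vary along a policy. All results for the Gaussian link also hold for each fixed $n$, including $n=1$.

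\subsection{Age of Information and Reconstruction Error}

We measure freshness and historical accuracy by
\[
\Delta_T=\frac1{nT}\int_0^T\E\|W(t)-\E[W(t)|\G_t]\|^2dt,\qquad
\RE_T=\frac1{nT}\int_0^T\E\|W(t)-\E[W(t)|\G_T]\|^2dt .
\]
When exact samples are selected independently of their values, $\Delta_T$ is the time-average AoI. We therefore call it the \emph{age}. A finite pair $(\Delta,D)$ is \emph{achievable} if some policy has $\limsup\Delta_T\le\Delta$ and $\limsup\RE_T\le D$. For $w\in[0,1]$, let $J_\infty(w)$ be the infimum over all policies of
\[
\limsup_{T\to\infty}\,[(1-w)\Delta_T+w\RE_T].
\]

\subsection{Finite Buffers}

Suppose that the transmitter on the Gaussian link stores $nB$ real numbers and also sees the current value $W(t)$. It updates the stored numbers and forms $U(t)$ linearly from these data. The coefficients may depend in any way on time, shared randomness and past outputs. Storing, replacing and dropping samples are special cases. Then
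\begin{equation}\label{eq:linear}
U(t)=\int_0^tf(t,s)\,dW(s)+u(t),
\end{equation}
where the matrix function $f(t,\cdot)$ and the vector $u(t)$ are determined by $\G_t$. We take $f$ to be bounded for each $T$ and of bounded variation in $s$, so that the integral is defined pathwise.

The increments before a time $\tau$ enter later values of this integral only through the buffer and $W(\tau)$. Hence, for every realization and every $\tau$,
\begin{equation}\label{eq:rank}
\text{the operator with kernel } f(t,s)\mathbf 1_{\{s<\tau<t\}}\text{ has rank at most } n(B+1).
\end{equation}
We call any policy satisfying \eqref{eq:linear} and \eqref{eq:rank} a \emph{linear policy with buffer size $B$}, and we write $J_B(w)$ for the infimum of the cost over these policies. The term $u(t)$ is not charged to the buffer, because the receiver can compute it and feed it back.

Rescaling time by a factor $\rho$ changes $(\Delta,D,R)$ to $(\Delta/\rho,D/\rho,\rho R)$ and preserves $B$. For any cost $J$,
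\begin{equation}\label{eq:scale}
RJ=\tfrac18\min_{\rho>0}\,(J/\rho+2\rho R)^2 .
\end{equation}
It therefore suffices to study the sum $(1-w)\Delta+wD+2R$, with $R$ free.

\section{Systems with an Unlimited Buffer}

Write $k=\sqrt w$ and $k'=\sqrt{1-w}$. Let $\eK$ and $\eE$ be the complete elliptic integrals with modulus $k$, and let $\sn,\cn,\dn$ and $\sd=\sn/\dn$ be the Jacobi functions. The nome is $q=\exp(-\pi\eK'/\eK)$, where $\eK'$ is the first-kind integral with modulus $k'$. We use standard identities from~\cite[Chs.~20, 22]{dlmf}.

Let $c(\omega)$ be the fraction of the source variance at frequency $\omega$ that the receiver eventually learns. We will see that age, reconstruction error and rate correspond to the following integrals over $\mathbb R$:
\[
\mathcal A[c]=\int\frac{\ln(1/c)}{\omega^2}\dw,\qquad
\mathcal D[c]=\int\frac{1-c}{\omega^2}\dw,\qquad
\mathcal R[c]=\frac12\int\ln\frac1{1-c}\,\dw .
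\]
Put $\mathcal L=(1-w)\mathcal A+w\mathcal D+2\mathcal R$, omitting the first term if $w=1$. Its integrand is convex in $c$. For $w<1$, the minimizer $c_w$ solves $(k'^2+k^2c)(1-c)=\omega^2c$, that is,
\begin{equation}\label{eq:cw}
c_w(\omega)=\cn^2u,\qquad\omega=\frac{\sn u\,\dn u}{\cn u},\qquad-\eK<u<\eK .
\end{equation}
Integration by parts gives
\begin{equation}\label{eq:values}
\mathcal A[c_w]=\frac{2\eK}\pi,\qquad
\mathcal D[c_w]=\frac2\pi\int_0^{\eK}\cn^2u\,du=\frac{2(\eE-k'^2\eK)}{\pi k^2},\qquad
\mathcal R[c_w]=\frac1\pi\int_0^{\eK}\dn^2u\,du=\frac{\eE}\pi .
\end{equation}
For $w=1$, the minimizer is $c_1=(1-\omega^2)_+$. In all cases $\mathcal L[c_w]=4\eE/\pi$.

\begin{lemma}\label{lem:conv}
Suppose that a causal policy satisfies \eqref{eq:rate} and achieves $(\Delta,D)$. Then $(1-w)\Delta+wD+2R\ge4\eE/\pi$ for every $w\in[0,1]$. For $w=1$, no bound on the age is needed.
\end{lemma}

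The proof is in Appendix~\ref{app:conv}. To approach this bound, the transmitter filters the source and sends the part of the filter output that the receiver cannot predict.

\begin{lemma}\label{lem:filter}
Let $\phi$ be a real proper rational function of degree at most $B$, with no zeros or poles in $\operatorname{Re}s\ge0$ and with $\phi(0)>0$. Put $c=|\phi(i\omega)|^2/(\omega^2+|\phi(i\omega)|^2)$. Then a time-invariant linear policy with buffer size $B$ achieves $(\mathcal A[c],\mathcal D[c])$ on the Gaussian link with $R=\mathcal R[c]$. The same pair is achievable on any packet link with $R>\mathcal R[c]$, with $n\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:zol}
Let $0<w<1$ and $\eta=2(k/k')q^{B+1/2}\le1/3$. There is a filter as in Lemma~\ref{lem:filter} with $\mathcal L[c]\le4\eE/\pi+5\eta^2$. As $B\to\infty$, its values of $\mathcal A,\mathcal D,\mathcal R$ tend to those in \eqref{eq:values}.
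\end{lemma}

These lemmas are proved in Appendices~\ref{app:filter}--\ref{app:zol}. Together they determine the trade-off.

\begin{theorem}\label{thm:region}
On the Gaussian link, and on the packet link with $n$ allowed to grow, $J_\infty(w)=2\eE^2/(\pi^2R)$ for $w\in[0,1]$. A pair $(\Delta,D)$ is achievable if and only if, for some $w\in[0,1)$,
\[
R\Delta\ge\Delta_w:=\frac{2\eE\eK}{\pi^2},\qquad
RD\ge D_w:=\frac{2\eE(\eE-k'^2\eK)}{\pi^2k^2},
\]
where $D_0=1/4$ by continuity.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:conv} and \eqref{eq:scale} show that every achievable pair satisfies
\begin{equation}\label{eq:half}
R[(1-w)\Delta+wD]\ge2\eE^2/\pi^2 ,\qquad w\in[0,1].
\end{equation}
Passing to a subsequence along which both errors converge gives the same bound on $RJ_\infty(w)$. The pair $(\Delta_w,D_w)/R$ gives equality. It is achievable by Lemmas~\ref{lem:filter} and~\ref{lem:zol}, rescaling and a diagonal sequence; for $w=0$ take $\phi=1$. Letting $w\to1$ gives $J_\infty(1)$.

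Conversely, let $(\Delta,D)$ be achievable, so that $R\Delta\ge\Delta_0=1/2$. If this inequality is strict, choose $w>0$ with $\Delta_w=R\Delta$, which is possible since $\Delta_w\to\infty$ as $w\to1$. Then \eqref{eq:half} gives $RD\ge D_w$. If $R\Delta=1/2$, then \eqref{eq:half} and $\Delta_w\ge1/2$ give $RD\ge D_w$ for all $w\in(0,1)$, and we let $w\to0$.
\end{proof}

The choice $\phi=1$ needs no buffer and is the analogue of Keep-Fresh. The theorem shows that no age-optimal policy reconstructs better than it does. Thus the two objectives conflict even when memory is unlimited and there is no queueing.

\section{Systems with a Finite Buffer}

\subsection{The Loss Caused by the Buffer}

Let $\kappa(t)=\int c_w(\omega)e^{i\omega t}\dw$. A nearly optimal policy must reduce the receiver's covariance of the source increments by an operator close to convolution with $\kappa$. With a finite buffer, this operator has low rank between past and future. The resulting loss is controlled by the operator $\mathcal H_w$ on $L^2(0,\infty)$ with kernel
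\[
\mathcal H_w(x,y)=\kappa(x+y)\,(xy)^{-1/4}.
\]
We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Throughout, $C$ denotes a positive constant that may change from line to line, and $C_w$ one that depends on $w$.

\begin{lemma}\label{lem:rank}
For a linear policy with buffer size $B$, the bound of Lemma~\ref{lem:conv} improves to
\[
(1-w)\Delta+wD+2R\ge\frac{4\eE}\pi+\frac1\pi\,\sigma_{B+2}(\mathcal H_w)^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:sing}
For $0<w<1$ and $B\ge0$, we have $\sigma_{B+2}(\mathcal H_w)^2\ge q^{2B}/(C_w(B+1))$. For all large $B$, we have $\sigma_{B+2}(\mathcal H_1)^2\ge B^{-C}e^{-\pi\sqrt{6B}}$.
\end{lemma}

The proofs are in Appendices~\ref{app:conv} and~\ref{app:sing}.

\subsection{Policies with the Optimal Exponent}

For $0<w<1$, the filter of Lemma~\ref{lem:zol} already matches this exponent. For $w=1$, the function $c_1$ has corners at $\omega=\pm1$, which are expensive to approximate. Sampling with period $\pi$ maps the two corners to the same discrete frequency, so that one set of stored numbers serves both. Appendix~\ref{app:periodic} uses this to prove the following lemma.

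\begin{lemma}\label{lem:periodic}
As $B\to\infty$, there are linear policies with buffer size $B$, based on periodic filtered samples, whose reconstruction error and rate satisfy $D+2R\le4/\pi+\exp(-(\pi\sqrt6-o(1))\sqrt B)$.
\end{lemma}

We can now state the main result.

\begin{theorem}\label{thm:buffer}
Consider Wiener sources and linear policies on the Gaussian link.
\begin{enumerate}
\item If $w=0$, then $J_B(0)=J_\infty(0)$ for every $B\ge0$.
\item If $0<w<1$, then for every $B\ge0$,
\[
\frac{q^{2B}}{C_w(B+1)}\le R\,[J_B(w)-J_\infty(w)]\le C_w\,q^{2B}.
\]
The upper bound can be taken to be $12wq^{2B+1}/(1-w)$ whenever this number is at most $1/3$.
\item If $w=1$, then as $B\to\infty$,
\[
R\,[J_B(1)-J_\infty(1)]=\exp\big(-(\pi\sqrt6+o(1))\sqrt B\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part 1, take $\phi$ constant. In general, let $4\eE/\pi+\varepsilon_B$ be the infimum of $(1-w)\Delta+wD+2R$ over all rates and all linear policies with buffer size $B$. By \eqref{eq:scale} and Theorem~\ref{thm:region},
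\[
R\,[J_B(w)-J_\infty(w)]=\eE\varepsilon_B/\pi+\varepsilon_B^2/8,\qquad1\le\eE\le\pi/2 .
\]
Lemmas~\ref{lem:rank} and~\ref{lem:sing} give both lower bounds. If $0<w<1$ and $\eta\le1/3$, Lemmas~\ref{lem:filter} and~\ref{lem:zol} give $\varepsilon_B\le5\eta^2$. The right side is then at most $3\eta^2=12wq^{2B+1}/(1-w)$. The finitely many remaining values of $B$ are absorbed in $C_w$. Lemma~\ref{lem:periodic} gives the upper bound for $w=1$.
\end{proof}

\section{Numerical Results}

The table evaluates the formulas of Theorems~\ref{thm:region} and~\ref{thm:buffer}.
\begin{center}
\begin{tabular}{c|cccccc}
$w$&0&0.5&0.8&0.9&0.99&$\to1$\\\hline
$\Delta_w$&0.5000&0.5075&0.5390&0.5772&0.7609&$\infty$\\
$D_w$&0.2500&0.2319&0.2170&0.2107&0.2036&0.2026\\
$q^2$&0&0.0019&0.0099&0.0196&0.0687&1
\end{tabular}
\end{center}
At $w=0.8$, the age is $7.8\%$ above its minimum and the reconstruction error is $7.1\%$ above its infimum. Hence one policy can be within $8\%$ of both limits, and none can be within $7\%$ of both. At this weight, the exponential rate corresponds to a factor of about $100$ per stored number.

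Even one stored number is useful. For $\phi(s)=\gamma/(s+\alpha)$ and $r=\alpha/\sqrt{\alpha^2+2\gamma}$, Lemma~\ref{lem:filter} gives $R\Delta=1/(1+r)$ and $RD=(1+r^2)/(4(1+r))$. At $r=\sqrt2-1$ we obtain $RD\approx0.2071$, about $2.2\%$ above the unlimited-buffer limit.

\section{Conclusion}

For a Wiener source on a Gaussian feedback link, we found the trade-off between age and reconstruction error, and the exact exponents with which linear finite-buffer policies approach it. Tracking alone needs no buffer. A mixed objective needs a buffer logarithmic in the inverse loss, and reconstruction alone needs the square of that logarithm.

Three questions remain. Our bounds for $0<w<1$ differ by a factor of order $B$. On the packet link with a fixed number of sources, we have only a converse. Finally, we have not treated buffers whose size is measured in bits.

\appendices

\section{Proof of Lemmas~\ref{lem:conv} and~\ref{lem:rank}}\label{app:conv}

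Fix $T$ and an auxiliary $\theta>0$, and put $S=1/(\omega^2+\theta^2)$. Let $e_{\omega,j}\in L^2([0,T];\mathbb C^n)$ equal $T^{-1/2}e^{-i\omega t}$ in coordinate $j$ and zero in the others. Define
\[
\xi_j(\omega)=\int e_{\omega,j}\cdot dW,\qquad
c(\omega)=\frac1n\sum_j\E\big|\E[\xi_j(\omega)|\G_T]\big|^2,
\]
and put $A_\theta=\int S\ln(1/c)\dw$ and $D_\theta=\int S(1-c)\dw$.

\subsubsection*{Step 1: the two errors}
We claim that
\begin{equation}\label{eq:errors}
\RE_T+\frac1{4\theta^2T}\ge D_\theta,\qquad
\Delta_T+\frac1{4\theta^2T}\ge\frac{1-e^{-2\theta A_\theta}}{2\theta}.
\end{equation}
Choosing a coordinate uniformly at random and revealing its index to the receiver preserves $c$, $\Delta_T$ and $\RE_T$. So we may take $n=1$ in this step.

Let $X(t)=\int_0^{t\wedge T}e^{-\theta(t-s)}dW(s)$ for $t\ge0$. On $[0,T]$, this is the response to $W$ of the causal filter $i\omega/(\theta+i\omega)$, which is an $L^2$ contraction. Apply the same filter to either estimate of $W$, and set the result $\hat X$ to zero after $T$. Since $\int_T^\infty\E X^2\le1/(4\theta^2)$, the quantity $T^{-1}\int_0^\infty\E(X-\hat X)^2$ is at most the corresponding left side of \eqref{eq:errors}.

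Write $g^\sharp(\omega)=T^{-1/2}\int g(t)e^{-i\omega t}dt$. Then $X^\sharp=\xi/(\theta+i\omega)$, and $\hat X^\sharp$ is $\G_T$-measurable. Plancherel's theorem gives the first inequality.

For the real-time estimate, define $\varrho$ by $\E[\hat X(t)\int g\,dW]=\int\varrho(t,s)g(s)\,ds$ for all $g\in L^2$. Causality gives $\varrho(t,s)=0$ for $s>t$. Hence
\[
H(z)=\frac1T\iint\varrho(t,s)e^{-z(t-s)}ds\,dt
\]
is entire and bounded on $\operatorname{Re}z\ge0$. We have $H(\theta)=T^{-1}\int\E X\hat X$ and $H(i\omega)=\E[\hat X^\sharp\bar\xi]$. By Cauchy--Schwarz, $|H(i\omega)|^2\le c\,\E|\hat X^\sharp|^2$.

The probability measure $dP=2\theta S\dw$ is the Poisson measure at $\theta$. If $H(\theta)\ne0$, Jensen's inequality and subharmonicity give
\[
\frac{2\theta}T\int\E\hat X^2\,dt\ge\int\frac{|(\theta+i\omega)H(i\omega)|^2}{c}\,dP\ge(2\theta H(\theta))^2e^{2\theta A_\theta}.
\]
The error is therefore at least $\frac1{2\theta}-2H(\theta)+2\theta H(\theta)^2e^{2\theta A_\theta}$. Minimizing over $H(\theta)$ gives the second inequality. If $H(\theta)=0$, the error is at least $1/(2\theta)$, which also suffices.

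\subsubsection*{Step 2: information}
Put $\psi(x)=-\ln(1-x)$. We construct a real symmetric trace-class operator $M$, possibly random, with $0\le M\le1$ and
\begin{equation}\label{eq:M}
c(\omega)=\frac1n\sum_j\E\langle e_{\omega,j},Me_{\omega,j}\rangle,\qquad
2I(W;\G_T)\ge\E\tr\psi(M).
\end{equation}

For a general policy, define $\langle g,Mg\rangle=\E|\E[\int g\cdot dW|\G_T]|^2$. For real orthonormal functions $g_l$, the variables $\int g_l\cdot dW$ are independent standard Gaussians. The Gaussian rate-distortion bound gives $2I(W;\G_T)\ge\sum_l\psi(\langle g_l,Mg_l\rangle)$. Since $\psi(x)\ge x$, the operator $M$ has finite trace, and its eigenbasis gives \eqref{eq:M}.

For a linear policy we make a different choice. Let $F$ be the operator with kernel $f(t,s)\mathbf 1_{\{s<t\}}$. Relative to the law under which $Y$ is an independent Wiener process, the likelihood is $\exp(\int U\cdot dY-\frac12\int\|U\|^2dt)$~\cite[Ch.~7]{ls}. Given $Y$ and the shared randomness, the exponent is an affine function of $W$ minus $\frac12\|F\,dW\|^2$. Thus, given $\G_T$, the white noise $dW$ is Gaussian with covariance $(1+F^*F)^{-1}$ and some mean $\nu$.

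Set $M=1-(1+F^*F)^{-1}$. The law of total variance gives the first part of \eqref{eq:M}, and also $\E\|\nu\|^2=\E\tr M$. Twice the divergence of the posterior from the prior is $\|\nu\|^2-\tr M+\tr\psi(M)$. Taking expectations gives the second part.

\subsubsection*{Step 3: comparison with the optimum}
Let $c^\theta(\omega)$ minimize $h(x)+\psi(x)$ over $[0,1]$, where $h(x)=(1-w)S\ln(1/x)+wS(1-x)$. The optimality condition implies $c^\theta\le S/(1+S)\le1/(1+\omega^2)$. Let $\kappa_\theta$ be the inverse Fourier transform of $c^\theta$, and put $\mathcal L_\theta=\int(h+\psi)(c^\theta)\dw$. As $\theta\downarrow0$, dominated convergence gives $\kappa_\theta\to\kappa$ in $L^2$, and monotone convergence gives $\mathcal L_\theta\uparrow4\eE/\pi$.

Since $\psi''\ge1$, the spectral theorem gives, for each unit vector $e$,
\[
\langle e,\psi(M)e\rangle\ge\psi(c^\theta)+\psi'(c^\theta)(\langle e,Me\rangle-c^\theta)+\tfrac12\|(M-c^\theta)e\|^2 .
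\]
Take $e=e_{\omega,j}$, average over $j$, take expectations and add $h(c)\ge h(c^\theta)+h'(c^\theta)(c-c^\theta)$. The linear terms have a nonnegative sum by the optimality of $c^\theta$.

Now integrate over $\omega$. By Plancherel's theorem, $\sum_j\int\langle e_{\omega,j},\psi(M)e_{\omega,j}\rangle\dw=T^{-1}\tr\psi(M)$. Put $N(t,s)=M(t,s)-\kappa_\theta(t-s)I_n$, with the kernel of $M$ extended by zero. For fixed $t\in[0,T]$, the vector $((M-c^\theta)e_{\omega,j})(t)$ is $T^{-1/2}$ times the Fourier transform in $s$ of column $j$ of $N(t,s)$. Therefore
\begin{equation}\label{eq:stab}
(1-w)A_\theta+wD_\theta+\frac{2I(W;\G_T)}{nT}\ge\mathcal L_\theta+\frac1{2nT}\,\E\iint_{[0,T]^2}\|N(t,s)\|^2ds\,dt ,
\end{equation}
where the matrix norm is the Frobenius norm.

By \eqref{eq:errors}, $\limsup_TD_\theta\le D$. If $w<1$ and $\theta$ is small, also $\limsup_TA_\theta\le-\ln(1-2\theta\Delta)/(2\theta)$. Letting $T\to\infty$ and then $\theta\to0$ proves Lemma~\ref{lem:conv}.

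\subsubsection*{Step 4: the buffer}
Let $P_-$ and $P_+$ restrict functions to times before and after $\tau$. Causality gives $P_+F^*FP_-=P_+F^*(P_+FP_-)$, which has rank at most $n(B+1)$. By the block inversion formula, the same bound holds for $P_+MP_-$.

Let $\mathcal H^{\theta,L}$ have kernel $\kappa_\theta(x+y)(xy)^{-1/4}$ on $(0,L)^2$. Each of its singular values occurs $n$ times in $\mathcal H^{\theta,L}\otimes I_n$. For $L\le\tau\le T-L$, the Eckart--Young theorem gives
\[
\int_0^L\!\!\int_0^L\frac{\|N(\tau+x,\tau-y)\|^2}{\sqrt{xy}}\,dx\,dy\ge n\,\sigma_{B+2}(\mathcal H^{\theta,L})^2 .
\]
Integrate over $\tau$, using $\int_s^t((t-\tau)(\tau-s))^{-1/2}d\tau=\pi$ and the symmetry of $N$. The last term of \eqref{eq:stab} is then at least $(1-2L/T)\sigma_{B+2}(\mathcal H^{\theta,L})^2/\pi$.

The same integral shows that a kernel $g(x+y)(xy)^{-1/4}$ has squared Hilbert--Schmidt norm $\pi\int_0^\infty g^2$. Hence $\mathcal H^{\theta,L}\to\mathcal H_w$ in norm as $L\to\infty$ and $\theta\to0$. Taking these limits after $T\to\infty$ proves Lemma~\ref{lem:rank}.

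\section{Proof of Lemma~\ref{lem:filter}: The Gaussian Link}\label{app:filter}

It suffices to treat $n=1$. Write $\phi(s)/s=N(s)/P(s)$ in lowest terms, with $P$ monic. Let $Q$ be the real monic polynomial with zeros in $\operatorname{Re}s<0$ such that $|Q|^2=|P|^2+|N|^2$ on the imaginary axis. Put $\Lambda=N/Q$ and $\Psi=P/Q$. Then $|\Lambda|^2=c$, $|\Psi|^2=1-c$, $\Lambda(0)=\Psi(\infty)=1$ and $\Psi(0)=0$. With all filters started at rest, transmit
\[
U=\frac{\phi(s)}s\,dW+(1-1/\Psi)\,dY .
\]
The first term is $W$ passed through a filter with at most $B$ states, so \eqref{eq:rank} holds. Solving the loop gives
\begin{equation}\label{eq:loop}
U=\Lambda\,dW+(\Psi-1)\,dV,\qquad dY=\Lambda\,dW+\Psi\,dV .
\end{equation}

The function $1-\Psi+\ln\Psi$ is analytic in $\operatorname{Re}s>0$ and is $O(s^{-2})$ at infinity. Its only boundary singularity is logarithmic, so its integral over the imaginary axis vanishes. Hence
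\[
\E U(t)^2\le\int(|\Lambda|^2+|\Psi-1|^2)\dw=\int2\operatorname{Re}(1-\Psi)\dw=2\mathcal R[c].
\]
Closing the contour in the last integral also shows that $\Psi(s)=1-2\mathcal R[c]/s+O(s^{-2})$.

Use $Y(t)$ itself as the real-time estimate. The error is $\frac{1-\Lambda}s\,dW-\frac\Psi s\,dV$, and both filters are stable. Its variance is at most $\int2\operatorname{Re}(1-\Lambda)\,\omega^{-2}\dw$. The preceding contour argument, applied to $\Lambda(1/s)$, shows that this equals $\mathcal A[c]$.

For reconstruction, add to $Y(t)$ the response to $dY$ on $[t,T]$ of the stable anticausal filter $(\Lambda(-s)-1)/s$. On the whole time axis, the error would be stationary with spectral density
\[
\frac{(1-c)^2+c(1-c)}{\omega^2}=\frac{1-c}{\omega^2}.
\]
The effects of starting at $0$ and stopping at $T$ decay exponentially in $t$ and $T-t$. Hence $\limsup\RE_T\le\mathcal D[c]$.

\section{Proof of \eqref{eq:rate} and Lemma~\ref{lem:filter}: The Packet Link}\label{app:packet}

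The bound \eqref{eq:rate} is due to~\cite{av}, and we give a short derivation. Condition on $W$ and all of the transmitter's randomness. Deliveries then form a marked point process whose intensity, given its past, is either zero or $n\mu$ on a single mark. Compare it with a Poisson process of rate $n\mu$ with uniform marks. Divergence accrues at rate $n\mu$ while the server is idle and $n\mu b\ln2$ while it is busy. Since $b\ln2>1$, we get $I(W;\G_T)\le nRT$.

For achievability, fix $T$ and consider \eqref{eq:loop}. Divide $[0,T]$ into slots of length $h$, and let $Y_j$ be the increment of $Y$ in slot $j$. Since $|\Lambda|^2+|\Psi|^2=1$,
\begin{equation}\label{eq:contract}
\E\Big(\int g\,dY\Big)^2\le\int g^2dt\qquad\text{for deterministic }g .
\end{equation}
In particular, $\operatorname{Var}Y_j\le h$. The step response of $\Psi$ is $1-2\mathcal R[c]t+O(t^2)$, so the noise within slot $j$ contributes variance $h-2\mathcal R[c]h^2+O(h^3)$ to $Y_j$. Thus, uniformly in $j$,
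\[
I(W_{[0,jh]};Y_j|Y_1,\dots,Y_{j-1})\le\mathcal R[c]h+O(h^2).
\]
Both estimators in Appendix~\ref{app:filter} integrate bounded deterministic kernels against $dY$. Replace these kernels by their slot averages, and omit the current and previous slots. By \eqref{eq:contract}, the change in the average errors vanishes as $h\to0$.

We use the conditional strong functional representation lemma~\cite{li}. It states that, with shared randomness and common side information $Z$, an encoder observing $X$ can let a decoder generate $X'$ with any prescribed law given $(X,Z)$. A prefix code of mean length at most $I+\log_2(I+1)+5$ bits suffices, where $I=I(X;X'|Z)$ in bits.

Apply this lemma at the end of each slot to a group of $m$ sources, to generate their variables $Y_j$. For small $h$ and large $m$, the mean length in each slot is strictly less than $m\mu bh$ bits. Use $n/m$ independent groups, concatenate their codewords, and send them during the next slot. By the law of large numbers, all codewords in all the finitely many slots arrive on time with probability tending to one as $n\to\infty$.

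If a deadline is missed, the receiver outputs zero from then on. The added error per source vanishes by Cauchy--Schwarz. Taking $n\to\infty$, then $h\to0$, and then $T\to\infty$ along a diagonal sequence completes the proof.

\section{Proof of Lemma~\ref{lem:zol}}\label{app:zol}

Put $z=\cn^2u$ and $y(z)=1/z-1$, so that $c_w=1/(1+y)$. The variable $x=\omega^2=(k'^2+k^2z)(1-z)/z$ has degree two in $z$. It generates the rational functions that are invariant under the involution $z\mapsto z^*=-k'^2/(k^2z)$.

Let $m=2B+1$, $v_0=0$, and $v_j=(j-\frac12)\eK/m$ for $1\le j\le m$. Define
\[
\zeta_j(z)=\frac{kk'(\cn^2v_j-z)}{k'^2+k^2z\cn^2v_j},\qquad
Z=(-1)^{B+1}\prod_{j=0}^m\zeta_j,\qquad
y_B=\frac{y(z)-Z(z)\,y(z^*)}{1-Z(z)} .
\]

\subsubsection*{Degree}
We have $\zeta_j(z^*)=-1/\zeta_j(z)$ and $\zeta_j(\pm ik'/k)=\mp i$. Hence $Z(z^*)=1/Z(z)$ and $Z(\pm ik'/k)=1$. The first identity makes $y_B$ invariant. After clearing denominators in
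\[
1+y_B=\frac{k'^2+k^2z^2Z}{k'^2z(1-Z)},
\]
both polynomials have degree at most $2B+4$. By the second identity, both vanish at $\pm ik'/k$. So $y_B$ has degree at most $2B+2$ in $z$, and at most $B+1$ in $x$.

\subsubsection*{Accuracy}
The addition formulas give $\zeta_j(\cn^2u)=kk'\sd(u+v_j)\sd(u-v_j)$. In terms of Jacobi theta functions, $\sqrt{kk'}\sd u=(\vartheta_1/\vartheta_3)(\pi u/2\eK,q)$. The $2m$ shifts $\pm v_1,\dots,\pm v_m$ are equally spaced modulo $2\eK$.

Multiplying the theta product formulas over these shifts shows that $|\prod_{j=1}^m\zeta_j|$ is a value of $|\vartheta_1/\vartheta_4|$ at a real argument, with nome $q^{2m}$. Since $|\sn|\le1$ for that nome, the value is at most $\vartheta_2(0,q^{2m})/\vartheta_3(0,q^{2m})\le2q^{m/2}$.

Thus $Z=\epsilon(u)k'^2\sd^2u$ with $|\epsilon(u)|\le\eta$. Using $y(z^*)=-\dn^2u/k'^2$ and $k'^2\sd^2u\le1$, we obtain
\begin{equation}\label{eq:ratio}
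\frac{y_B}y=\frac{1+\epsilon\cn^2u}{1-\epsilon k'^2\sd^2u},\qquad
\Big|\ln\frac{y_B}y\Big|\le\ln\frac{1+\eta}{1-\eta}\le3\eta\ln2\le\ln2 .
\end{equation}
Since $x/y=\dn^2u$, the function $x/y_B$ is bounded above and away from zero on $[0,\infty)$. It therefore has degree at most $B$. Spectral factorization gives an admissible $\phi$ with $|\phi(i\omega)|^2=x/y_B$, for which $c=1/(1+y_B)$. The convergence of $\mathcal A,\mathcal D,\mathcal R$ follows from \eqref{eq:ratio} by dominated convergence.

\subsubsection*{Cost}
Regard the integrand of $\mathcal L$ as a function of $\ln y$. Its derivative vanishes at the optimum, and its second derivative is at most $(1+\omega^{-2})c(1-c)$. Over the range \eqref{eq:ratio}, the product $c(1-c)$ changes by at most a factor of two. Since $c_w\le1/(1+\omega^2)$ and $\int_0^{\eK}\cn^2u\,du\le1$,
\[
\int(1+\omega^{-2})c_w(1-c_w)\dw\le\frac12+\frac2\pi .
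\]
Taylor's theorem now gives $\mathcal L[c]-\mathcal L[c_w]\le(3\eta\ln2)^2(\frac12+\frac2\pi)\le5\eta^2$.

\section{Proof of Lemma~\ref{lem:sing}}\label{app:sing}

\subsection{The Case $0<w<1$}

Let $\Gamma$ have kernel $\kappa(x+y)$ on $(0,\infty)^2$. The commutator of convolution by $\kappa$ with restriction to $(0,\infty)$ has the singular values of $\Gamma$, each repeated twice. In the Fourier domain, its kernel is $(c_w(\omega')-c_w(\omega))/(2\pi(\omega-\omega'))$, up to a constant of modulus one.

Change variables by \eqref{eq:cw}. The addition formulas and differentiation give
\[
\frac{\sn^2u-\sn^2v}{\omega(u)-\omega(v)}=\cn u\,\cn v\,\sd(u+v),\qquad
\cn^2u\,\frac{d\omega}{du}=k'^2+k^2\cn^4u=:g(u)^2 .
\]
The kernel on $L^2(-\eK,\eK)$ is therefore $g(u)\sd(u+v)g(v)/(2\pi)$, with $g\ge k'$. The Fourier series
\[
\frac{\sd u}{2\pi}=\frac1{\eK kk'}\sum_{j\ge0}\frac{(-1)^jq^{j+1/2}}{1+q^{2j+1}}\sin\frac{(2j+1)\pi u}{2\eK}
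\]
shows that the kernel $\sd(u+v)/(2\pi)$ has singular values $q^{j+1/2}/(kk'(1+q^{2j+1}))$, each repeated twice. Hence
\begin{equation}\label{eq:gamma}
\sigma_{B+2}(\Gamma)\ge\frac{k'}{2k}\,q^{B+3/2}.
\end{equation}

Solving the quadratic equation for $c_w$ gives
\[
2k^2c_w=k^2-k'^2-\omega^2+\sqrt{(\omega-k)^2+k'^2}\,\sqrt{(\omega+k)^2+k'^2}.
\]
This function is analytic and $O(|\omega|^{-2})$ in the strip $|\operatorname{Im}\omega|<k'$, so $\kappa$ decays exponentially. For $L=C_w(B+1)$ with $C_w$ large, the restriction $\Gamma_L$ to $(0,L)^2$ differs from $\Gamma$ in norm by at most half the bound in \eqref{eq:gamma}.

Finally, $\Gamma_L$ is $\mathcal H_w$ multiplied on both sides by $x^{1/4}\mathbf 1_{\{x<L\}}$. Thus $\sigma_{B+2}(\mathcal H_w)\ge L^{-1/2}\sigma_{B+2}(\Gamma_L)$, which proves the claim.

\subsection{The Case $w=1$}

Put $\|f\|_*^2=\int_0^\infty x^{1/2}|f|^2dx$ and $[f,g]=\iint\kappa(x+y)f(x)g(y)\,dx\,dy$. For large $m$, we construct a $2m$-dimensional complex space in which every $f\ne0$ has a partner $g\ne0$ with
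\begin{equation}\label{eq:goal}
|[f,g]|\ge m^{-C}e^{-\pi\sqrt{3m}}\,\|f\|_*\|g\|_* .
\end{equation}
By the min-max principle, $\sigma_{2m}(\mathcal H_1)\ge m^{-C}e^{-\pi\sqrt{3m}}$. The claim then follows with $m=\lceil(B+2)/2\rceil$.

\subsubsection*{Nodes}
For $1\le j\le m$, let $u_j=2\pi\sqrt{j/3}$. Put $\delta=e^{-u_m}$, $a_j=\delta e^{u_j}/m\le1/m$, and $b_j(z)=\prod_{l\ne j}(z-a_l)/(z+a_l)$. Then
\[
-\ln|b_j(a_j)|=\sum_{l\ne j}\ln\coth\frac{|u_j-u_l|}2\le\int_0^\infty\ln\coth\frac{|u_j-u|}2\;\frac{3u}{2\pi^2}\,du\le\frac34u_j+C .
\]
Here we used the monotonicity of the summand on each side of $j$, and $\int_{\mathbb R}\ln\coth(|v|/2)\,dv=\pi^2/2$. Consequently
\begin{equation}\label{eq:nodes}
a_j^{3/4}|b_j(a_j)|\ge m^{-C}\delta^{3/4},\qquad\delta^{3/2}=e^{-\pi\sqrt{3m}} .
\end{equation}

\subsubsection*{Test functions}
Let $\mathcal V$ be the $m$-dimensional space of functions $h$ with Laplace transform
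\[
H(z)=\frac{p(z)}{(1+z)^m\prod_j(z+a_j)},\qquad\deg p<m .
\]
Put $Q(h)=\int_0^\infty\lambda|H(\lambda)|^2d\lambda$. On $[a_j,a_j(1+1/m)]$, the denominator varies by a factor of at most $e^2$. Expansion in Legendre polynomials shows that $|p(a_j)|^2$ is at most $m^2$ times the mean of $|p|^2$ over this interval. Hence $|H(a_j)|\le Cm^{3/2}Q(h)^{1/2}/a_j$.

Interpolation gives $H=\sum_jH(a_j)L_j$, where
\[
L_j(z)=\Big(\frac{1+a_j}{1+z}\Big)^m\frac{2a_j}{z+a_j}\,\frac{b_j(z)}{b_j(a_j)} .
\]
Let $l_j$ be the inverse Laplace transform of $L_j$. By Plancherel's theorem, $\int|l_j|^2\le Ca_j/|b_j(a_j)|^2$ and
\[
\int x|l_j|^2dx=\int|L_j|^2\operatorname{Re}(-L_j'/L_j)\,\dw\le\frac{Cm}{|b_j(a_j)|^2}.
\]
The last step uses $0\le\operatorname{Re}(-L_j'/L_j)(i\omega)\le m/(1+\omega^2)+\sum_l2a_l/(a_l^2+\omega^2)$. By Cauchy--Schwarz, $\|l_j\|_*^2\le C\sqrt{ma_j}/|b_j(a_j)|^2$.

Combining these bounds with \eqref{eq:nodes}, and using $|b_j|\le1$ on $\operatorname{Re}z\ge0$, we get for $\lambda\ge0$
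\begin{equation}\label{eq:test}
\|h\|_*^2\le m^C\delta^{-3/2}Q(h),\qquad
|H(\lambda\pm2i)|^2\le m^C\delta^{-3/2}\,|1+\lambda+2i|^{-2m}\,Q(h).
\end{equation}
Since $\delta^{-1}=e^{O(\sqrt m)}$, the second bound implies, uniformly over $\mathcal V$,
\begin{equation}\label{eq:cross}
\int_0^\infty\lambda(4+\lambda^2)|H(\lambda\pm2i)|^2d\lambda=o(1)\,Q(h).
\end{equation}

\subsubsection*{The bilinear form}
For $t>0$,
\[
\kappa(t)=\frac{2(\sin t-t\cos t)}{\pi t^3}
=-\frac1{2\pi}\int_0^\infty\lambda\big[(2+i\lambda)e^{it}+(2-i\lambda)e^{-it}\big]e^{-\lambda t}d\lambda .
\]
For $h_1,h_2\in\mathcal V$, take $f=e^{-ix}h_1+e^{ix}h_2$ and $g=e^{-ix}\bar h_1+e^{ix}\bar h_2$. These functions are $O(x^m)$ at zero and decay exponentially, so Fubini's theorem applies.

The terms of $-2\pi[f,g]$ that involve only $H_1(\lambda)$ and $H_2(\lambda)$ are
\[
\int_0^\infty\lambda\big[(2+i\lambda)|H_1(\lambda)|^2+(2-i\lambda)|H_2(\lambda)|^2\big]d\lambda .
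\]
Their real part is $2(Q(h_1)+Q(h_2))$. Every other term contains a transform evaluated at $\lambda\pm2i$. By \eqref{eq:cross} and Cauchy--Schwarz, these terms total $o(1)(Q(h_1)+Q(h_2))$.

Thus $|[f,g]|\ge(Q(h_1)+Q(h_2))/4$ for large $m$. In particular, the map $(h_1,h_2)\mapsto f$ is injective. The first bound in \eqref{eq:test} now gives \eqref{eq:goal}.

\section{Proof of Lemma~\ref{lem:periodic}}\label{app:periodic}

It suffices to treat $n=1$. We use the following lemma of Ganelius~\cite{ganelius}; see also~\cite{jh}. For each $r>0$ and all large $m$, there are $a_1,\dots,a_m>0$ such that
\[
t^r\prod_{j=1}^m\Big|\frac{t-a_j}{t+a_j}\Big|\le C_r\,e^{-\pi\sqrt{rm}},\qquad0\le t\le1 .
\]
Take $r=3/2$ and denote the right side by $\delta^{3/2}$, so that $\delta^3=Ce^{-\pi\sqrt{6m}}$. Put
\[
a_0=\delta,\qquad P(t)=\prod_{j=0}^m(t+a_j)^2,\qquad e(t)=\frac{tP(-t)}{P(t)-P(-t)} .
\]
On $(0,1]$, the ratio $P(-t)/P(t)$ is at most $(\delta/t)^3$ and at most $((t-\delta)/(t+\delta))^2$. Using the first bound for $t\ge2\delta$ and the second otherwise gives
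\begin{equation}\label{eq:e}
0\le e(t)\le C\delta^3/(t+\delta)^2 .
\end{equation}

\subsubsection*{The filter}
Set $t=\cos(\pi\omega/2)$. The function $(P(t)-P(-t))/t$ is a polynomial of degree $m$ in $t^2$ with positive coefficients. It therefore equals $|p(e^{-i\pi\omega})|^2$ for a real polynomial $p$ of degree $m$ with no zeros in the closed unit disk. The filter
\[
H(\omega)=\frac{e^{-i\pi(m+1)\omega/2}\prod_{j=0}^m(t+a_j)}{p(e^{-i\pi\omega})}
\]
is causal and stable, and its numerator has duration $(m+1)\pi$. For $|\omega|\le1$, the value $|H(\omega+2l)|^2$ is $t+e(t)$ for even $l$ and $e(t)$ for odd $l$.

The function $\gamma(\omega)=(1-\omega^2)/\cos(\pi\omega/2)$ is positive and analytic on $(-3,3)$. Let $\chi$ be an even cutoff of Gevrey class $3/2$ that equals one on $[-1,1]$ and is supported in $(-2,2)$. The inverse Fourier transform of $\chi\sqrt\gamma$ is $O(\exp(-|x|^{2/3}/C))$. Truncate it to $|x|\le m^{4/5}$ and delay it by $m^{4/5}$. This gives a causal filter $G$ with $|G|^2=\chi^2\gamma+O(\delta^3)$ uniformly on $\mathbb R$, because $8/15>1/2$.

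Let $\varphi$ be the impulse response of $\Phi=GH$. It is integrable and has an exponentially decaying tail.

\subsubsection*{The policy and its buffer}
Let $Z_j=(\varphi*W)(j\pi)$. At times $\tau\in[j\pi,(j+1)\pi)$, transmit $U(\tau)=Z_j-\E[Z_j|\G_\tau]$. The output is then the innovations process of the observation $Z_j\,d\tau+dV$. It gives the receiver the sufficient statistics $O_j=\sqrt\pi Z_j+N_j$, where the $N_j$ are independent standard Gaussians.

The sequence $Z_j$ obeys a recursion of order $m$. Its input is $W$ passed through a filter of duration $(m+1)\pi+2m^{4/5}$. If $W$ is frozen after a time $\tau$, this input becomes a fixed multiple of $W(\tau)$ within $m+O(m^{4/5})$ steps. The current and all later values of $Z_j$ are then linear functions of the first $m+O(m^{4/5})$ of them and of $W(\tau)$. So \eqref{eq:rank} holds with $B=m+O(m^{4/5})$.

\subsubsection*{Rate}
Write $\omega_l=\omega+2l$, $F_l=|\Phi(\omega_l)|^2/\omega_l^2$ and $\Theta=1+\sum_{l\in\mathbb Z}F_l$. If $W$ is extended independently to negative times, the differences $O_j-O_{j-1}$ are stationary. Their spectral density, as a function of $\omega\in[-1,1]$, is $4\sin^2(\pi\omega/2)\Theta(\omega)$, which is smooth and positive. The extension can only increase their entropy.

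The logarithm of $4\sin^2(\pi\omega/2)$ has mean zero. By Szeg\H{o}'s theorem and \eqref{eq:kzz}, the policy therefore meets the power constraint with
\[
2R=\int_{-1}^1\ln\Theta\,\dw .
\]

\subsubsection*{Reconstruction}
The receiver may generate the extension of $W$ itself and add its contribution to the $O_j$. Consider the estimate $\sqrt\pi\sum_jg(\tau-j\pi)O_j$ of $W(\tau)$, where $g$ has Fourier transform $\hat g=\bar\Phi/(\omega^2\Theta)$. All derivatives of $\hat g$ are integrable, so $g$ decays faster than any power.

By Poisson summation, the response of this estimate to a source $e^{i\omega\tau}$ is $\Phi(\omega)\sum_l\hat g(\omega_l)e^{i\omega_l\tau}$. At $\omega=0$ it equals one, so the error depends only on the increments of $W$ and the noise. The error variance, averaged over a period, is
\[
D=\int\Big[\frac{|1-\Phi\hat g|^2}{\omega^2}+|\hat g|^2(\Theta-F_0)\Big]\dw=\int\frac{1-F_0/\Theta}{\omega^2}\,\dw .
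\]
Omitting samples outside $[0,T]$ has a negligible effect at distances greater than $T^{1/3}$ from the endpoints. Near the endpoints, using the nearest such interior estimate adds $O(T^{2/3})$ to the integrated error. Hence $\limsup\RE_T\le D$.

\subsubsection*{Cost}
For $|\omega|\le1$, put $v=\omega^2\Theta-1$ and $\beta=\sum_{l\ne0}F_l(1-\omega^2/\omega_l^2)$. Folding the integral for $D$ onto $[-1,1]$ gives
\[
D+2R=\frac4\pi+\int_{-1}^1\Big[\frac1{1+v}-1+\ln(1+v)+\frac\beta{1+v}\Big]\dw .
\]
Since $|\Phi|^2=1-\omega^2+\gamma e(t)+O(\delta^3)$ on this interval, we have $v=O(e(t)+\delta^3)$. The terms with $|\omega_l|\ge2$ contribute $O(\delta^3)$ to $\beta$. The remaining term has $|\omega_l|=2-|\omega|$, and for it $1-\omega^2/\omega_l^2\le4(1-|\omega|)\le4t$. So $\beta=O(te(t)+\delta^3)$.

The integrand is $O(v^2+\beta)$, which is $O(\delta^3/(t+\delta))$ by \eqref{eq:e}. Since $t\ge1-|\omega|$,
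\[
D+2R\le\frac4\pi+C\delta^3\ln\frac1\delta\le\frac4\pi+C\sqrt m\,e^{-\pi\sqrt{6m}} .
\]
For a given large $B$ we may take $m=B-O(B^{4/5})$, which proves the lemma.

\end{document}
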